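# Sparse Eigenfeatures by Forward Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ PCA regression fits its targets with $k$ features, each of which mixes all the columns of the data matrix. Boutsidis, Drineas and Magdon-Ismail showed that $k$ features built from only $r$ columns do nearly as well and can be found deterministically. Their proof rests on spectral sparsification. We give a short proof that uses only the Pythagorean theorem, Cauchy–Schwarz and averaging. The algorithm is forward regression, run while the tail of the matrix is gradually shrunk. It meets the original running time and has a smaller error factor. We also show that the factor printed in the original theorem is false when $r$ is very close to $k$. Our proof yields that factor whenever $r/k\ge\rho_0\approx1.0655$, and no smaller threshold is possible.

## 1 Introduction

In least-squares regression we are given a data matrix $X\in\mathbb R^{n\times d}$ and targets $Y\in\mathbb R^{n\times\omega}$, and we look for weights $W$ that make $\|Y-XW\|_F$ small. If $X$ is ill-conditioned, a standard remedy is to regress on its $k$ leading principal components. These usually involve every column of $X$, which makes them hard to interpret. The main theorem of [3] says that $O(k)$ columns are enough to imitate them. Our aim is an elementary proof of that theorem, including its running time.

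**Basic notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $A^+$ for the pseudo-inverse, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The singular values of $X$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $1\le k\le\operatorname{rank}(X)$. A matrix with $d$ rows is *supported on* $S\subseteq\{1,\dots,d\}$ if its rows outside $S$ are zero. Running times count exact arithmetic operations.

**Top-$k$ PCA Regression.** Let $X_k=U\Sigma V^T$ be the rank-$k$ truncated SVD, where $U=U_k$ and $V=V_k$ have $k$ orthonormal columns. Let $T(V_k)$ be the time needed to compute $V$. The tail $E=X-X_k$ satisfies
$$U^TE=0,\qquad EV=0.$$
The PCA feature matrix is $F_k=XV=U\Sigma$. The PCA regression weights are $W_k^*=VF_k^+Y$, so $XW_k^*=F_kF_k^+Y$.

**Problem Formulation.** Given $r>k$, we want $\hat V_k\in\mathbb R^{d\times k}$ with at most $r$ nonzero rows. The $k$ features $\hat F_k=X\hat V_k$ are then combinations of the same $r$ or fewer columns of $X$. We say that they *achieve the factor* $\gamma$ if
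$$\|Y-\hat F_k\hat F_k^+Y\|_F\le\|Y-XW_k^*\|_F+\gamma\,\frac{\|X-X_k\|_F}{\sigma_k}\,\|Y\|_2. \tag{1}$$
Theorem 1 of [3] states that, for every $r>k$, a deterministic algorithm achieves $\gamma=1+\sqrt{9k/r}$ in time $T(V_k)+O(ndk+nrk^2)$.

That statement needs a correction. The sparsification lemma behind it gives $\gamma=(1-\sqrt{k/r})^{-1}$ (see [4, Lemma 3]; the reciprocal is missing in [3, Lemma 5]). This is at most $1+\sqrt{9k/r}$ only when $r\ge9k/4$, and we will see that the printed factor fails for $r$ near $k$. We therefore treat both factors.

## 2 Our contributions

Our main result is the following.

**Theorem 1** (Deterministic Feature Extraction). *For every $r>k$, a deterministic algorithm computes from $X$ alone a matrix $\hat V_k$ with at most $r$ nonzero rows such that $\hat F_k=X\hat V_k$ satisfies*
$$\|F_k-\hat F_k\|_F^2\le\frac{k}{r-k}\,\|X-X_k\|_F^2. \tag{2}$$
*These features achieve the factor $\sqrt{k/(r-k)}$ for every $Y$. The running time is $T(V_k)+O(ndr+dr^3)$. If $r\le2k$, the same guarantees can be obtained in time $T(V_k)+O(ndk+nk^3)$.*

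The regression bound follows from (2) by using the weights $F_k^+Y$ with the features $\hat F_k$:
$$\|Y-\hat F_k\hat F_k^+Y\|_F\le\|Y-\hat F_kF_k^+Y\|_F\le\|Y-F_kF_k^+Y\|_F+\|F_k-\hat F_k\|_F\,\frac{\|Y\|_2}{\sigma_k}.$$
Section 4 proves (2) and the running times.

To recover the theorem of [3], let $\rho_0=1.0655\ldots<16/15$ be the solution of
$$\sqrt{\rho-1}+3\sqrt{1-1/\rho}=1.$$
The left side increases with $\rho$. Multiplying through by $\sqrt{r/k-1}$ therefore shows that $\sqrt{k/(r-k)}\le1+\sqrt{9k/r}$ exactly when $r/k\ge\rho_0$.

**Corollary 2** (Theorem 1 of [3]). *For every $r>k$, a deterministic algorithm running in time $T(V_k)+O(ndk+nrk^2)$ achieves the factor $(1-\sqrt{k/r})^{-1}$. If $r\ge\rho_0k$, it also achieves the factor $1+\sqrt{9k/r}$.*

*Proof.* Apply Theorem 1 with $\min\{r,2k\}$ in place of $r$. The resulting factor is $\max\{1,\sqrt{k/(r-k)}\}$. With $x=\sqrt{k/r}$ we have $\sqrt{k/(r-k)}=x/\sqrt{1-x^2}\le1/(1-x)$, which gives the first claim. The second follows from the definition of $\rho_0$. ∎

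Our second result shows that the restriction on $r/k$ is necessary. It is not used in the proof of Theorem 1. Let $\gamma^*(k,r)$ be the infimum of the factors that can be achieved for all $X$ and $Y$, allowing unlimited time and allowing $\hat V_k$ to depend on $Y$.

**Theorem 3** (Lower Bounds).

*(a) For all $r>k$, $\ \gamma^*(k,r)\ge\frac12\sqrt{k/(r-k)}$.*

*(b) If $k\to\infty$ and $r/k\to\rho\in(1,\infty)$, then $\gamma^*(k,r)\to1/\sqrt{\rho-1}$.*

The printed factor is less than 4, so by (a) it is unattainable whenever $k<r\le65k/64$. By (b), it is unattainable for large $k$ at every fixed ratio in $(1,\rho_0)$. Thus Corollary 2 covers every ratio $r/k$ at which the printed theorem holds for all $k$. We do not classify the remaining individual pairs with $65/64<r/k<\rho_0$.

## 3 Connections with prior work

The proof in [3], written out for one target in [4], combines a factorization lemma with the dual-set sparsification lemma of [2]. The latter uses the barrier method of Batson, Spielman and Srivastava [1]. The simplest version of this method that we know to suffice here is the one-sided argument of Chkifa and Dolbeault [5, Section 4]; see [6] for a recent generalization of [1]. That argument chooses a weight for each selected vector, keeps the spectrum of a weighted Gram matrix above a moving barrier, updates a resolvent by the Sherman–Morrison formula, and proves a trace inequality between two resolvents. One must then bound the weighted tail and convert the spectral estimate into a regression estimate.

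Our proof tracks a least-squares error directly. It needs no column weights, resolvents, eigenvalue bounds or factorization lemma. Its plan is nevertheless borrowed from [1]: move a parameter by a fixed amount, then restore an invariant with one vector found by averaging. Our Cauchy–Schwarz step plays the role of Claim 3.6 there. Section 6 makes the connection precise.

The formula for the gain from one more column, and the idea of averaging it, are standard in the analysis of forward regression [15, 7] and adaptive sampling [10]. What we add is the shrinking tail, together with the invariant of Lemma 4.

Constants like $k/(r-k)$ are familiar from determinantal sampling. Guruswami and Sinop [11] reconstruct $X$ from $r$ columns with squared error at most $\frac{r+1}{r+1-k}\|E\|_F^2$. The expected projection formula of Dereziński, Khanna and Mahoney [9, Lemma 5] implies (2) in expectation, for a random set of expected size at most $r$. So we do not claim the constant as a new existence result. Derandomized volume sampling, however, works with characteristic polynomials [11, 12], and we know of no version that meets the running time of [3] for general $X$.

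Finally, Osinsky [16] selects exactly $k$ columns in time $T(V_k)+O(ndk)$, with reconstruction factor $\sqrt{k+1}$. He also relates column approximation to submatrix selection through matrices with a vanishing flat tail (see also [12]). We use this device in Section 5.

## 4 Our algorithm

If $E=0$, Gaussian elimination finds $k$ independent rows of $V$ in time $O(dk^2)$. It also gives a matrix $\hat V_k$ supported on them with $V^T\hat V_k=I_k$, and then $\hat F_k=F_k$. From now on we assume $E\ne0$.

### 4.1 Rescaling the tail

For $s>0$, put
$$\theta=\frac kr,\qquad G=\sqrt{1-\theta}\,\frac{E}{\|E\|_F},\qquad A_s=UV^T+\sqrt s\,G.$$
Thus $U^TG=0$, $GV=0$ and $\|G\|_F^2=1-\theta$. Let $f_s(S)$ be the squared error of regressing $U$ on the columns of $A_s$ indexed by $S$:
$$f_s(S)=\min_M\|U-A_sM\|_F^2=\min_M\Big(\|I_k-V^TM\|_F^2+s\|GM\|_F^2\Big), \tag{3}$$
where $M\in\mathbb R^{d\times k}$ is supported on $S$.

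### 4.2 A structural result for forward regression

We maintain the invariant $f_s(S)\le\theta s$. One new column pays for lowering $s$ by one.

**Lemma 4.** *If $s>0$ and $f_{s+1}(S)\le\theta(s+1)$, then $f_s(S\cup\{j\})\le\theta s$ for some $j$.*

*Proof.* Let $Q$ be the orthogonal projector onto the orthogonal complement of the columns of $A_s$ indexed by $S$. Let $R=QU$ be the residual, and set
$$f=\|R\|_F^2=f_s(S),\qquad h=\|U^TR\|_F^2=\|R^TR\|_F^2.$$
If $f\le\theta s$, any $j$ will do, so assume $f>\theta s$.

Let $M$ attain $f_{s+1}(S)$. Since $R^TA_sM=0$ and $U^TG=0$,
$$f=\langle R,\,U-A_sM\rangle=\langle U^TR,\,I_k-V^TM\rangle-\sqrt s\,\langle R-UU^TR,\,GM\rangle.$$
We have $\|R-UU^TR\|_F^2=f-h$, so Cauchy–Schwarz and the hypothesis give
$$f^2\le\Big(h+\frac{s}{s+1}(f-h)\Big)f_{s+1}(S)\le\theta\,(h+sf). \tag{4}$$

Now let $\mathbf b_1,\dots,\mathbf b_d$ be the columns of $B=QA_s=RV^T+\sqrt s\,QG$. Since $GV=0$, the two summands are orthogonal and $BV=R$. Using (4) in the first line and $s<f/\theta$ in the second,
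$$\sum_j\|R^T\mathbf b_j\|_2^2=\|R^TB\|_F^2\ge\|R^TBV\|_F^2=h\ge(f-\theta s)\,\frac f\theta,$$
$$\sum_j\|\mathbf b_j\|_2^2=f+s\|QG\|_F^2\le f+(1-\theta)s<\frac f\theta.$$
Hence the numbers
$$c_j=\|R^T\mathbf b_j\|_2^2-(f-\theta s)\|\mathbf b_j\|_2^2 \tag{5}$$
have a positive sum. Choose $j$ with $c_j>0$, so that $\mathbf b_j\ne0$. Adding column $j$ removes from $R$ its component along $\mathbf b_j$. This lowers the squared error by $\|R^T\mathbf b_j\|_2^2/\|\mathbf b_j\|_2^2>f-\theta s$. ∎

### 4.3 FSF-Select: Forward Sparse Feature Selection

| Algorithm: FSF-Select |
|---|
| 1: **Input:** $X$, $k$, $r$. |
| 2: Compute $V$, $U$, $G$ and $s_0=\lVert E\rVert_F^2/((1-\theta)\sigma_1^2)$. Set $S=\emptyset$. |
| 3: **for** $s=s_0+r-1,\ s_0+r-2,\ \dots,\ s_0$ **do** |
| 4: $\quad$ Add to $S$ an index $j$ that minimizes $f_s(S\cup\{j\})$. |
| 5: **Return** a matrix $\hat V_k$ that attains $f_{s_0}(S)$ in (3), and $\hat F_k=X\hat V_k$. |

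Table 1: Forward regression with a shrinking tail.

*Proof of (2).* Initially $f_{s_0+r}(\emptyset)=k\le\theta(s_0+r)$. After $r$ applications of Lemma 4 we have $|S|\le r$ and $f_{s_0}(S)\le\theta s_0$. Since $E=\sigma_1\sqrt{s_0}\,G$,
$$\|F_k-X\hat V_k\|_F^2=\|\Sigma(I_k-V^T\hat V_k)\|_F^2+\|E\hat V_k\|_F^2\le\sigma_1^2f_{s_0}(S)\le\sigma_1^2\theta s_0=\frac{k}{r-k}\|E\|_F^2.\qquad∎$$

**Running time.** Given $V$, line 2 takes time $O(ndk)$. Let $V_S$ contain the rows of $V$ indexed by $S$, and let $G_S$ and $C$ contain the corresponding columns of $G$ and $A_s$. We store $G_S^TG$, which gains at most one row per step at cost $O(nd)$. Each step forms
$$K=C^TA_s=V_SV^T+sG_S^TG,\qquad N=(C^TC)^+K$$
in time $O(dr^2)$; note that $C^TC$ is a submatrix of $K$. Let $\mathbf v_j$ and $\mathbf g_j$ be the columns of $V^T$ and $G$. Since $B=A_s-CN$ and $R^TB=U^TB$,
$$R^TB=V^T-V_S^TN,\qquad\|\mathbf b_j\|_2^2=\|\mathbf v_j\|_2^2+s\|\mathbf g_j\|_2^2-(K^TN)_{jj}. \tag{6}$$
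These formulas give the gains of all $d$ candidates in time $O(dr^2)$. At the end, the rows of $\hat V_k$ indexed by $S$ are $(C^TC)^+V_S$.

The total is $T(V_k)+O(ndr+dr^3)$. For $r\le2k$ this is $T(V_k)+O(ndk+nk^3)$ provided $d\le n$, which is the standing assumption of [3].

**Wide matrices.** For $d>n$ and $r\le2k$, only the search needs to change. By the proof of Lemma 4, we may skip a step if $f\le\theta s$, and otherwise take any $j$ with $c_j>0$. By (5) and (6), $c_j$ is a multiple of $\|\mathbf g_j\|_2^2$ plus a quadratic form in the vector $\mathbf z_j=(\mathbf v_j,G_S^T\mathbf g_j)$, which has at most $3k$ entries. The coefficients do not depend on $j$. They and $f=k-\operatorname{tr}(V_S^T(C^TC)^+V_S)$ can be computed in time $O(k^3)$.

Split the indices into $k$ blocks of size at most $\lceil d/k\rceil$, and store $\sum\mathbf z_j\mathbf z_j^T$ and $\sum\|\mathbf g_j\|_2^2$ for each block. This costs $O(dk^2)$ initially and $O(dk)$ per step, because a step appends one entry to each $\mathbf z_j$. Find a block with $\sum c_j>0$ in time $O(k^3)$, and scan it in time $O(dk)$. Since $k\le n$, the total is again $T(V_k)+O(ndk+nk^3)$. This completes the proof of Theorem 1.

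## 5 Lower bounds

We now prove Theorem 3. Let $d>r$, and let $V\in\mathbb R^{d\times k}$ have orthonormal columns. For $0<\varepsilon<1$, take
$$X=VV^T+\varepsilon(I_d-VV^T),\qquad Y=V.$$
PCA regression has zero error on this input, $\sigma_k=\|Y\|_2=1$, and $\|X-X_k\|_F^2=\varepsilon^2(d-k)$.

Suppose the factor $\gamma$ is always achievable. Then for every $\varepsilon$ there is a matrix $M_\varepsilon$, supported on $r$ rows, with
$$\|I_k-V^TM_\varepsilon\|_F^2+\varepsilon^2\|(I_d-VV^T)M_\varepsilon\|_F^2\le\gamma^2\varepsilon^2(d-k).$$
These matrices are bounded. Along some sequence $\varepsilon\to0$ they are supported on one set $S$ of size $r$ and converge to a matrix $M$. It satisfies $V^TM=I_k$ and $\|M\|_F^2-k\le\gamma^2(d-k)$. The first relation forces $V_S$ to have rank $k$ and $\|M\|_F^2\ge\|V_S^+\|_F^2$. Therefore
$$\gamma^*(k,r)^2\,(d-k)\ge\min_{|S|=r}\operatorname{tr}\big[(V_S^TV_S)^{-1}\big]-k, \tag{7}$$
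where a singular matrix contributes $+\infty$. It remains to choose $V$.

*Proof of (a).* Let $m=r-k$ and $d=k+2m$. Let $Z\in\mathbb R^{d\times2m}$ have, in row $j$, the entries
$$\sqrt{2/d}\,\cos(2\pi\ell j/d),\qquad\sqrt{2/d}\,\sin(2\pi\ell j/d),\qquad\ell=1,\dots,m.$$
Its columns are orthonormal because $2m<d$, and each row has squared norm $2m/d$. Choose $V$ so that $[V\ Z]$ is orthogonal.

Let $J$ be the complement of $S$, so $|J|=m$, and let $Z_J$ contain the corresponding rows of $Z$. The matrices $V_S^TV_S=I_k-V_J^TV_J$ and $Z_JZ_J^T=I_m-V_JV_J^T$ have the same eigenvalues, apart from those equal to 1. By the arithmetic–harmonic mean inequality,
$$\operatorname{tr}\big[(V_S^TV_S)^{-1}\big]-k=\operatorname{tr}\big[(Z_JZ_J^T)^{-1}\big]-m\ge\frac{m^2}{2m^2/d}-m=\frac k2.$$
Now (7) gives $\gamma^*(k,r)^2\ge k/(4m)$. ∎

*Proof of (b).* Theorem 1 gives the upper bound. For the lower bound we use three classical facts about matrices with independent standard Gaussian entries.

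1. If $\psi$ is $L$-Lipschitz in the Frobenius norm, then $\Pr[\psi\le\mathbb E\psi-t]\le e^{-t^2/(2L^2)}$ for $t>0$ [13].
2. A $d\times k$ Gaussian matrix with $d\ge k$ has smallest singular value at least $\sqrt d-2\sqrt k$, with probability at least $1-e^{-k/2}$ [8].
3. If $H$ is an $r\times k$ Gaussian matrix and $r/k\to\rho>1$, the empirical eigenvalue distribution of $H^TH/k$ converges weakly in probability to a law $\mu$ on $(0,\infty)$ with $\int x^{-1}d\mu=1/(\rho-1)$ [14].

Fix $\eta>0$ and put $\psi(H)=\operatorname{tr}[(H^TH+\eta kI_k)^{-1}]$. The gradient of $\psi$ is $-2H(H^TH+\eta kI_k)^{-2}$. Its $k$ singular values have the form $2\sigma/(\sigma^2+\eta k)^2$, which is at most $(\eta k)^{-3/2}$. So $\psi$ is Lipschitz with constant $\eta^{-3/2}/k$.

Let $\Gamma$ be a $d\times k$ Gaussian matrix with $d=\lceil k^{3/2}\rceil$. By facts 1 and 2, with probability at least $1-2^de^{-\eta^5k^2/2}-e^{-k/2}$,
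$$\sigma_k(\Gamma)\ge\sqrt d-2\sqrt k\qquad\text{and}\qquad\psi(\Gamma_S)\ge\mathbb E\psi-\eta\ \text{ for every set $S$ of $r$ rows}.$$
This probability tends to 1. For large $k$, fix such a $\Gamma$ and let $V=\Gamma(\Gamma^T\Gamma)^{-1/2}$. Then
$$\operatorname{tr}\big[(V_S^TV_S)^{-1}\big]=\operatorname{tr}\big[\Gamma^T\Gamma\,(\Gamma_S^T\Gamma_S)^{-1}\big]\ge(\sqrt d-2\sqrt k)^2\,(\mathbb E\psi-\eta).$$
By fact 3, $\mathbb E\psi\to\int(x+\eta)^{-1}d\mu$. Since $k/d\to0$, inequality (7) gives
$$\liminf\gamma^*(k,r)^2\ge\int\frac{d\mu(x)}{x+\eta}-\eta.$$
Letting $\eta\to0$ finishes the proof. ∎

## 6 Discussion

When the columns of $G_S$ are independent, solving (3) gives
$$\frac{f_s(S)}{s}=\operatorname{tr}\Big[\big(sI_k+V_S^T(G_S^TG_S)^{-1}V_S\big)^{-1}\Big].$$
Our invariant is thus a lower potential in the sense of [1], for a different matrix and with the barrier at $-s$. This explains why the proof is short. In earlier arguments the potential serves to bound an eigenvalue, which in turn bounds the error, and the tail is controlled separately. Here the potential is itself a regression error and already includes the tail. The barrier never has to reach zero, and the rank-one update is an orthogonal projection.

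Theorem 3 shows that the factor $\sqrt{k/(r-k)}$ is always within a factor of two of the best possible, and is asymptotically exact at each fixed ratio $r/k$. We leave open the exact value of $\gamma^*(k,r)$ and the behavior of FSF-Select in floating-point arithmetic.
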